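\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Mplus}{\mathcal M^+}
\newcommand{\En}{\mathcal E}
\newcommand{\WFR}{\mathrm{WFR}_\delta}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\define}[1]{\textbf{#1}}

\title{An exact existence criterion for path constrained\\ unbalanced optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

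\begin{document}
\maketitle

\begin{abstract}
Path constrained unbalanced optimal transport minimizes the Wasserstein-Fisher-Rao energy over paths of measures with finitely many moments prescribed at each time. A minimizer is known to exist if some admissible path has finite energy, but for time-dependent constraints this hypothesis has been verified only in special scalar or homogeneous cases. We replace it by a necessary and sufficient condition on the data. The criterion allows any number of time-dependent constraints, on a compact subset of any Riemannian manifold. It applies when the prescribed moments stay inside the moment cone or touch its boundary in a regular way. Besides Sobolev regularity of the moments, it consists of a square root condition at the contact times and a Dini condition at the endpoints. For analytic constraints on a closed manifold, contact at intermediate times is regular outside a set of codimension two, and an example shows that this set cannot be dropped. We also obtain a necessary and sufficient condition for an arbitrary moving barrier.
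\end{abstract}

\section{Introduction}

\paragraph{Background:}
Following Benamou and Brenier~\cite{BB00}, optimal transport can be posed as a least action problem for paths of measures. Allowing mass to grow and decay leads to the Wasserstein-Fisher-Rao (WFR) or Hellinger-Kantorovich distance~\cite{CPSV18,KMV16,LMS18}, whose restriction to paths of unit mass was studied in~\cite{LM19}. Bauer, Charon, Needham and Nishino~\cite{BCNN} introduced a general model in which finitely many integrals of the evolving measure are prescribed functions of time. Their main theorem~\cite[Theorem 4.3]{BCNN} states that a minimal energy path exists, \emph{provided that} some path of finite energy meets the constraints.

\paragraph{Central Goal:}
Our aim is to turn this conditional statement into a criterion that decides from the data whether a minimal energy path exists.

\paragraph{Motivation:}
The existence of finite energy paths is left open in~\cite[Section 4.2]{BCNN}, apart from two sufficient conditions. One covers a single constraint with positive integrand on a convex domain. The other covers homogeneous constraints that both endpoint measures satisfy at almost every time. The sequel~\cite{NBNC25} extends the conditional theorem to inequalities and to constraints on the momentum and source. It also shows that \emph{stationary} constraints on the density are feasible whenever the endpoints satisfy them, but its feasibility results are restricted to the time-independent case. In the time-dependent case there are real obstructions. We will see polynomial data for which every time slice is strictly feasible and yet every admissible path has infinite energy.

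\paragraph{Mathematical Model:}
Let $\rho_0,\rho_1$ be positive Radon measures on a compact subset $\Omega$ of a Riemannian manifold, and let $\delta>0$. Given $\R^d$-valued functions $H(t,x)$ and $F(t)$, the problem is to minimize
\[
\En=\frac12\int_0^1\!\!\int_\Omega\big(|v|^2+\delta^2g^2\big)\,d\rho_t\,dt
\quad\text{subject to}\quad \partial_t\rho_t+\nabla\cdot(v\rho_t)=g\rho_t
\]
over the paths from $\rho_0$ to $\rho_1$ that satisfy
\begin{equation}\label{eq:constraint}
\int_\Omega H(t,x)\,d\rho_t(x)=F(t)\qquad\text{for a.e. }t.
\end{equation}
The infimum is denoted by $\WFR^{H,F}(\rho_0,\rho_1)^2$. The possible values of the left side of \eqref{eq:constraint} form the \define{moment cone}
\[
K_t=\Big\{\int_\Omega H(t,\cdot)\,d\rho\ \Big|\ \rho\in\Mplus(\Omega)\Big\}\subset\R^d .
\]
We call the data \define{compatible} if $F$ is continuous, $F(t)\in K_t$ for all $t\in[0,1]$, and $F(i)=\int H(i,\cdot)\,d\rho_i$ for $i=0,1$. Finite energy paths are weakly continuous, so compatibility is necessary, after changing $F$ on a null set.

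\paragraph{Main Contributions:}
For $i=0,1$, let $V_i\subset\R^d$ be the span of the vectors $H(i,x)$ with $x\in\supp\rho_i$ and of the ranges of $D_xH(i,x)$ with $x\in\supp\rho_i\cap\Int\Omega$. Put
\[
A_i=\int_\Omega\partial_tH(i,\cdot)\,d\rho_i+V_i .
\]
This affine space consists of the rates of change of the moments that one obtains by smoothly moving and reweighting $\rho_i$. We say that $f\in L^2(0,1)$ satisfies the \define{Dini condition} if
\begin{equation}\label{eq:dini}
\sum_{k=0}^\infty\Big(2^k\int_{2^{-k-1}}^{2^{-k}}f(t)^2\,dt\Big)^{1/2}<\infty .
\end{equation}

\begin{theorem*}[Existence criterion; Theorem~\ref{thm:main}]
Let $H$ be of class $C^2$, let the data be compatible, and suppose that $\rho_0,\rho_1$ give no mass to $\partial\Omega$. Assume that at each time $F(t)$ is interior to $K_t$ or has regular contact with its boundary. Then a minimal energy path exists if and only if
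\begin{enumerate}[label=(\roman*)]
\item $F\in W^{1,2}([0,1];\R^d)$;
\item near each contact time, the gap between $F$ and the boundary has a square root in $W^{1,2}$;
\item $\dist(F'(t),A_0)$ satisfies the Dini condition if $F(0)$ is interior, and $\dist(F'(1-t),A_1)$ does so if $F(1)$ is interior.
\end{enumerate}
\end{theorem*}

Regular contact and the gap are defined in Section~\ref{sec:statement}. In the basic case the boundary is locally a $C^2$ hypersurface $\{b=0\}$ whose points have representing measures depending on them in a Lipschitz way, and the gap is $b(t,F(t))$. The set of contact times may be infinite. The next result shows that regular contact is the typical kind.

\begin{theorem*}[Regular contact is generic; Theorem~\ref{thm:generic}]
Let $\Omega$ be a closed analytic manifold and let $H$ be analytic, with linearly independent components at some time. There is a subanalytic set of codimension at least two in $[0,1]\times\R^d$ outside of which every contact at a time in $(0,1)$ is regular.
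\end{theorem*}

Proposition~\ref{prop:nondeg} gives a pointwise test for regularity that needs no analyticity. The moving barrier of~\cite[Example 4.2]{BCNN} is degenerate from this point of view, and we treat it separately.

\begin{theorem*}[Moving barriers; Theorem~\ref{thm:barrier}]
For an arbitrary moving barrier, a minimal energy path exists if and only if $\int\tau_0^{-1}d\rho_0+\int\tau_1^{-1}d\rho_1<\infty$. Here $\tau_0(x)$ is the largest dyadic time $\tau\le1/2$ for which a particle starting at $x$ can avoid the barrier with $\int_0^\tau|\dot\gamma|^2\le1/\tau$, and $\tau_1$ is defined in reversed time.
\end{theorem*}

The passage from a finite energy path to a minimizer is the theorem of~\cite{BCNN}. Our contribution is the identification of the obstructions, and the construction of paths when they are absent. Several ingredients have earlier sources. The gluing in Lemma~\ref{lem:glue} extends the $\sin^2$ interpolation of~\cite[Theorem 3.6]{NBNC25}. The necessity of (ii) adapts Glaeser's inequality for nonnegative functions~\cite{Gla63}. Proposition~\ref{prop:nondeg} uses the local reduction method of semi-infinite programming~\cite{HK93}. Sums of the form \eqref{eq:dini} are dual to the suprema in the Maz'ya-Verbitsky criterion for form bounded potentials on a half-line~\cite{MV02}, although we do not use that result.

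\paragraph{Future Directions:}
The criterion does not cover all data. It leaves out non-regular contact, where further obstructions appear (Example~\ref{ex:junction}), and integrands that are less smooth than $C^2$. If an endpoint measure charges $\partial\Omega$ and $V_i\ne\R^d$, we prove only that the conditions are sufficient. Constraints on the momentum and source are not considered.

\section{Preliminaries}

Throughout, $M\subset\R^N$ is a smooth embedded $n$-dimensional submanifold without boundary, with the induced metric. By Nash's theorem this is no restriction. The set $\Omega\subset M$ is compact and nonempty, and its interior and boundary are taken in $M$. The cases $M=\R^n$ and $\Omega=M$ are both allowed, and $\Omega$ need not be connected or have a smooth boundary. The function $H$ is defined and continuous on $\R\times M$. Constants $C$ may change from line to line, but do not depend on $t$.

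\subsection{Finite energy paths.}

\begin{definition}
A \define{finite energy path} on a compact interval $I$ is a weakly continuous curve $t\mapsto\rho_t\in\Mplus(\Omega)$, together with a Borel tangent field $v$ and a Borel function $g$, with the following properties. The speed
\[
e(t)=\Big(\int_\Omega\big(|v|^2+\delta^2g^2\big)\,d\rho_t\Big)^{1/2}
\]
belongs to $L^2(I)$. For each $\phi\in C^1(\R\times M)$, the function $t\mapsto\int\phi(t,\cdot)\,d\rho_t$ is absolutely continuous, and
\begin{equation}\label{eq:ce}
\frac{d}{dt}\int_\Omega\phi\,d\rho_t=\int_\Omega\big(\partial_t\phi+\nabla\phi\cdot v+\phi g\big)\,d\rho_t\qquad\text{for a.e. }t.
\end{equation}
The energy is $\En=\frac12\int_Ie^2$. A \define{minimal energy path} minimizes $\En$ among the finite energy paths on $[0,1]$ from $\rho_0$ to $\rho_1$ that satisfy \eqref{eq:constraint}.
\end{definition}

These are the triples $(\rho,v\rho,g\rho)$ of finite cost in~\cite{BCNN}, written using the continuous representative of $\rho_t$; see~\cite[Lemma 2.1]{BCF22}. The mass of such a path is bounded. The cost is convex and $1$-homogeneous in $(\rho,v\rho,g\rho)$, so a finite sum of finite energy paths is again one.

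We will also superpose moving Dirac masses. Let $\pi$ be a finite measure, and let $r(t,\theta)\ge0$ and $\gamma(t,\theta)\in\Omega$ be bounded, measurable, and of class $W^{1,2}$ in $t$. Then
\begin{equation}\label{eq:superpose}
\rho_t=\int r^2\delta_{\gamma}\,d\pi(\theta)\quad\text{is a path with}\quad
\En\le\frac12\iint\big(r^2|\dot\gamma|^2+4\delta^2\dot r^2\big)\,dt\,d\pi,
\end{equation}
provided that the right side is finite. To see this, take for $v$ and $g$ the conditional means of $\dot\gamma$ and $2\dot r/r$ given $(t,\gamma)$ under $r^2\,dt\,d\pi$, and apply Jensen's inequality.

Finally, if $h\ge0$ is absolutely continuous and $0\le E\in L^2$, then
\begin{equation}\label{eq:sqrt}
|h'|\le2E\sqrt h\ \text{ a.e.}\quad\Longrightarrow\quad\sqrt h\in W^{1,2}\ \text{ and }\ |(\sqrt h)'|\le E\ \text{ a.e.}
\end{equation}
This follows by differentiating $\sqrt{h+\varepsilon}$ and letting $\varepsilon\to0$.

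\subsection{Minimizers and localization in time.}

By~\cite[Theorem 4.3]{BCNN}, the following lemma holds for compact Euclidean domains with $C^1$ boundary. That paper extends it to parallelizable manifolds. One additional constraint removes both restrictions.

\begin{lemma}\label{lem:min}
Let $F$ be integrable. If some finite energy path from $\rho_0$ to $\rho_1$ satisfies \eqref{eq:constraint}, then a minimal energy path exists.
\end{lemma}

\begin{proof}
Take a closed ball in $\R^N$ containing $\Omega$, and extend $H|_{[0,1]\times\Omega}$ continuously to it. Append the component $\dist(x,\Omega)$ to $H$ and the component $0$ to $F$. Every competitor for the original problem is a competitor for this Euclidean problem, which therefore has a minimizer. The minimizer is carried by $\Omega$. Near $\Omega$, extend test functions on $M$ by composing with the nearest point projection onto $M$. This shows that \eqref{eq:ce} holds with $v$ replaced by its tangential part, which does not increase the energy.
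\end{proof}

A \define{local solution} at $t_0\in[0,1]$ is a finite energy path that is defined on a neighborhood of $t_0$ in $[0,1]$, satisfies \eqref{eq:constraint} there, and takes the prescribed value at $t_0$ if $t_0\in\{0,1\}$.

\begin{lemma}[Gluing]\label{lem:glue}
If there is a local solution at every $t_0\in[0,1]$, then a minimal energy path exists.
\end{lemma}

\begin{proof}
Shrink the intervals so that $0$ lies only in the interval chosen for $t_0=0$, and likewise for $1$. Select finitely many local solutions $\rho^\alpha$ whose intervals have relative interiors covering $[0,1]$. Choose smooth functions $\chi_\alpha$ supported in these relative interiors, with $\sum\chi_\alpha^2=1$.

The curve $\chi_\alpha^2\rho^\alpha_t$, extended by zero, satisfies \eqref{eq:ce} with velocity $v^\alpha$ and growth rate $g^\alpha+2\chi_\alpha'/\chi_\alpha$. Its squared speed is at most $2\chi_\alpha^2e_\alpha^2+8\delta^2(\chi_\alpha')^2\rho_t^\alpha(\Omega)$, which is integrable. Hence $\sum_\alpha\chi_\alpha^2\rho_t^\alpha$ is a finite energy path from $\rho_0$ to $\rho_1$. It satisfies \eqref{eq:constraint} because the constraint is affine. Now apply Lemma~\ref{lem:min}.
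\end{proof}

Note that the local solutions need not agree where their intervals overlap.

\subsection{The moment cone.}

By Carath\'eodory's theorem, each point of $K_t$ is a nonnegative combination of $d$ vectors $H(t,z)$ with $z\in\Omega$. Moreover, each $y\in\Int K_t$ can be written as
\begin{equation}\label{eq:atoms}
y=\sum_{j=1}^Jc_jH(t,z_j),\qquad c_j>0,\quad z_j\in\Omega,\quad\operatorname{span}\{H(t,z_j)\}=\R^d .
\end{equation}
Indeed, choose a basis $H(t,z_1),\dots,H(t,z_d)$ and represent the point $y-\varepsilon\sum_{j\le d}H(t,z_j)$, which lies in $K_t$ for small $\varepsilon>0$.

\section{Existence of minimizers with time-dependent constraints}

In this section $H\in C^2(\R\times M;\R^d)$ and the data are compatible.

\subsection{The existence criterion.}\label{sec:statement}

\begin{definition}[Sheets]\label{def:sheet}
A \define{sheet} of codimension $p\ge0$ at $(t_0,y_0)$ consists of two objects. The first is a $C^2$ map $b:\mathcal O\to\R^p$ on an open neighborhood $\mathcal O\subset\R\times\R^d$ of $(t_0,y_0)$, such that $b(t_0,y_0)=0$ and $B=D_yb(t_0,y_0)$ is onto. The second is a family of measures
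\[
\sigma(t,y)=\int r(t,y,\theta)^2\,\delta_{\gamma(t,y,\theta)}\,d\pi(\theta),\qquad(t,y)\in\{b=0\},
\]
such that $\int H(t,\cdot)\,d\sigma(t,y)=y$. Here $\pi$ is a finite measure, and $r\ge0$ and $\gamma\in\Omega$ are bounded, measurable, and Lipschitz in $(t,y)$ uniformly in $\theta$.

The sheet is \define{supporting} if $p\ge1$ and, for some compact neighborhood $\Omega'$ of $\Omega$ in $M$, all components of $b$ are nonnegative at every point of $\mathcal O$ of the form $(t,\int H(t,\cdot)\,d\nu)$ with $\nu\in\Mplus(\Omega')$.
\end{definition}

When $\Omega=M$, the last condition says that $b(t,\cdot)\ge0$ on $K_t$ locally. By \eqref{eq:superpose}, any $W^{1,2}$ curve $y(t)$ with $b(t,y(t))=0$ gives a finite energy path $\sigma(t,y(t))$.

\begin{definition}[Regular contact]\label{def:regular}
We call $t_0\in[0,1]$ an \define{interior time} if $F(t_0)\in\Int K_{t_0}$. We call it a \define{regular contact time} if $\Int K_{t_0}\neq\emptyset$ and there is a supporting sheet at $(t_0,F(t_0))$, with \define{gap} $\beta(t)=b(t,F(t))$, such that:
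\begin{enumerate}[label=(\alph*)]
\item every limit point of $\beta(t)/|\beta(t)|$, as $t\to t_0$ through $\{\beta\ne0\}$, is interior to the cone $BK_{t_0}\subset\R^p$;
\item if $t_0\in\{0,1\}$, then $\sigma(t_0,F(t_0))=\rho_{t_0}$.
\end{enumerate}
\end{definition}

For a supporting sheet we have $\beta\ge0$ componentwise. Also $BK_{t_0}\subset[0,\infty)^p$, since $b(t_0,F(t_0)+sy)\ge0$ for $y\in K_{t_0}$ and small $s>0$. If $p=1$, then $BK_{t_0}=[0,\infty)$, so (a) is automatic. If $p\ge2$, it asks that $F$ approach the sheet nontangentially. Condition (b) is automatic when $F(t_0)$ has only one representing measure. We fix one such sheet at each regular contact time.

\begin{theorem}[Existence criterion]\label{thm:main}
Suppose that every $t\in[0,1]$ is an interior time or a regular contact time. For each $i\in\{0,1\}$ that is an interior time, suppose also that
\begin{equation}\label{eq:boundary}
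\rho_i(\partial\Omega)=0\qquad\text{or}\qquad V_i=\R^d .
\end{equation}
Then a minimal energy path exists if and only if the following three conditions hold:
\begin{enumerate}[label=(\roman*)]
\item $F\in W^{1,2}([0,1];\R^d)$.
\item Near each regular contact time, $\sqrt{\beta_1},\dots,\sqrt{\beta_p}\in W^{1,2}$.
\item If $0$ is an interior time, then $t\mapsto\dist(F'(t),A_0)$ satisfies \eqref{eq:dini}. If $1$ is an interior time, then $t\mapsto\dist(F'(1-t),A_1)$ satisfies \eqref{eq:dini}.
\end{enumerate}
The conditions are sufficient even without \eqref{eq:boundary}.
\end{theorem}

The proof occupies the next two subsections.

\begin{remark}
Suppose that all times are interior. If $V_0=V_1=\R^d$, for instance if $\rho_0$ and $\rho_1$ have full support, then the criterion is just $F\in W^{1,2}$. If instead \eqref{eq:boundary} holds and $F'$ is H\"older continuous, then it reduces to the linear conditions $F'(0)\in A_0$ and $F'(1)\in A_1$.
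\end{remark}

\begin{example}[The endpoint threshold]
Let $\Omega=[-1,1]$ and $H=(1,x^3)$, so that $K_t=\{|y_2|\le y_1\}$. Take $\rho_0=\delta_0$, $\rho_1=\delta_{1/2}$ and
\[
F(t)=\Big(1,\ \frac{t}{8(1-\log t)^{\alpha}}\Big),\qquad\alpha\ge0 .
\]
All times are interior, $A_0=\R\times\{0\}$ and $A_1=\R^2$. The $k$-th term of the series \eqref{eq:dini} at $t=0$ is comparable to $(1+k)^{-\alpha}$. A minimal energy path therefore exists exactly when $\alpha>1$. For $\alpha=0$ the data are polynomial. For $0<\alpha\le1$ existence fails although $F\in C^1$ and $F'(0)\in A_0$.
\end{example}

\subsection{Necessity of the conditions.}

The Dini condition enters both halves of the proof through the following factorization.

\begin{lemma}\label{lem:dini}
A function $f\in L^2(0,1)$ satisfies \eqref{eq:dini} if and only if there is a nonnegative $E\in L^2(0,1)$ such that $|f|\le EU$ a.e., where $U(t)=\int_0^tE$.
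\end{lemma}

\begin{proof}
Let $I_k=(2^{-k-1},2^{-k}]$, and let $f_k$ be the $k$-th term of \eqref{eq:dini}. If $|f|\le EU$, then $f_k\le2^{k/2}U(2^{-k})\|E\|_{L^2(I_k)}$. Since $U$ is nondecreasing, Hardy's inequality gives
\[
\sum_{k\ge1}2^kU(2^{-k})^2\le2\int_0^1\frac{U^2}{t^2}\,dt\le8\|E\|_{L^2}^2 .
\]
Hence $\sum f_k<\infty$ by the Cauchy-Schwarz inequality.

Conversely, suppose that $\sum f_k<\infty$. For $k\ge0$ set $E_1=2^{k/2}f_k^{1/2}$ on $I_{k+1}$, and set $E_1=0$ on $I_0$. On $I_k$ set $E_2=4\cdot2^{k/2}f_k^{-1/2}|f|$, or $E_2=0$ if $f_k=0$. Then $\int E_1^2=\frac14\sum f_k$ and $\int E_2^2=16\sum f_k$. For $t\in I_k$ we have $\int_0^tE_1\ge\frac14 2^{-k/2}f_k^{1/2}$, so $|f(t)|\le E_2(t)\int_0^tE_1$ a.e. Take $E=E_1+E_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}: necessity]
Let $\rho_t$ be a finite energy path from $\rho_0$ to $\rho_1$ satisfying \eqref{eq:constraint}. By continuity the constraint holds at all times.

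\emph{Condition (i).} Equation \eqref{eq:ce} gives
\begin{equation}\label{eq:Fprime}
F'(t)=\int_\Omega\big(\partial_tH+D_xH\,v+Hg\big)\,d\rho_t ,
\end{equation}
so $|F'|\le C(1+e)\in L^2$.

\emph{Condition (ii).} Let $t_0$ be a regular contact time. Write $b$ and $\beta$ for one fixed component of the defining map and of the gap. For $t$ near $t_0$, put
\[
\xi=\nabla_yb(t,F(t)),\qquad u=\xi\cdot H(t,\cdot),\qquad Q=\int_\Omega\big(u^2+|\nabla u|^2\big)\,d\rho_t .
\]
We perturb the measure and the time separately, by setting
\begin{gather*}
y(s)=\int_\Omega H\big(t,\exp_x(s\nabla u(x))\big)\,(1+su(x))\,d\rho_t(x),\\
\varphi_1(s)=b(t,y(s)),\qquad\varphi_2(s)=b\Big(t+s,\int_\Omega H(t+s,\cdot)\,d\rho_t\Big).
\end{gather*}
Since the sheet is supporting, $\varphi_1$ and $\varphi_2$ are defined and nonnegative for $|s|\le s_0$, where $s_0>0$ does not depend on $t$.

We have $|y'|^2+|y''|\le CQ$, and hence $|\varphi_1''|\le CQ$. Also $\varphi_1(0)=\beta(t)$ and $\varphi_1'(0)=Q$. For $s=\min(s_0,1/C)$, Taylor's formula gives $0\le\varphi_1(-s)\le\beta(t)-sQ/2$. Thus $Q\le C\beta(t)$.

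Similarly, $\varphi_2(0)=\beta(t)$ and $|\varphi_2''|\le C$, so $|\varphi_2'(0)|\le\beta(t)/s+Cs$ for $0<s\le s_0$. Optimizing in $s$ gives $|\varphi_2'(0)|\le C\sqrt{\beta(t)}$. By the chain rule and \eqref{eq:Fprime}, for a.e.\ $t$ near $t_0$,
\[
|\beta'(t)|=\Big|\varphi_2'(0)+\int_\Omega(\nabla u\cdot v+ug)\,d\rho_t\Big|\le C\big(1+e(t)\big)\sqrt{\beta(t)} .
\]
Now \eqref{eq:sqrt} gives (ii).

\emph{Condition (iii).} By time reversal it suffices to consider $t=0$. There is nothing to prove if $V_0=\R^d$, so assume that $\rho_0(\partial\Omega)=0$. Let $P$ be the orthogonal projection onto $V_0^\perp$, and put
\[
\psi=PH,\qquad w=|\psi(0,\cdot)|^2+|D_x\psi(0,\cdot)|^2,
\]
using the Hilbert-Schmidt norm. The function $w$ is $C^1$ and satisfies $w+|\nabla w|\le C\sqrt w$ on $\Omega$. It vanishes $\rho_0$-a.e., by the definition of $V_0$. By \eqref{eq:ce}, the function $h(t)=\int w\,d\rho_t$ satisfies $h(0)=0$ and $|h'|\le Ce\sqrt h$. Hence $\sqrt{h(t)}\le C\int_0^te$ by \eqref{eq:sqrt}.

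From \eqref{eq:Fprime} we obtain
\[
\dist(F'(t),A_0)\le\Big|\int\partial_t\psi(t,\cdot)\,d\rho_t-\int\partial_t\psi(0,\cdot)\,d\rho_0\Big|+\Big|\int(D_x\psi\,v+\psi g)\,d\rho_t\Big| .
\]
The first term is at most $C\int_0^t(1+e)$, by \eqref{eq:ce} applied to $\partial_t\psi\in C^1$. Since $\psi$ and $D_x\psi$ are Lipschitz in time, the second is at most $Ce(t)(\sqrt{h(t)}+t)$. Therefore
\[
\dist(F'(t),A_0)\le C\big(1+e(t)\big)\int_0^t(1+e),
\]
and Lemma~\ref{lem:dini} gives (iii).
\end{proof}

\subsection{Construction of finite energy paths.}

Our local solutions are sums of a measure on a sheet and finitely many stationary Dirac masses that account for the gap. The masses must be nonnegative and have square roots in $W^{1,2}$. The next lemma shows that it is enough to find such masses for the linearized equation. The nonlinear correction is multiplicative, so that it preserves these properties where the masses vanish.

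\begin{lemma}[Lifting]\label{lem:lift}
Let $F\in W^{1,2}$, let $(b,\sigma)$ be a sheet at $(t_0,F(t_0))$, and put $\beta(t)=b(t,F(t))$. Given $z_1,\dots,z_J\in\Omega$, write $Z(t)m=\sum_jm_jH(t,z_j)$, and assume that $L=BZ(t_0):\R^J\to\R^p$ is onto. Suppose that, on a neighborhood of $t_0$ in $[0,1]$, there is an $\R^J$-valued $\mu\in W^{1,2}$ with
\begin{equation}\label{eq:mu}
L\mu=\beta,\qquad\mu(t_0)=0,\qquad\min_j\mu_j\ge\kappa|\mu|,\qquad|\mu'|\le E|\mu|^{1/2},
\end{equation}
where $\kappa>0$ and $0\le E\in L^2$. Then near $t_0$ there is a finite energy path that satisfies \eqref{eq:constraint} and equals $\sigma(t_0,F(t_0))$ at $t_0$.
\end{lemma}

\begin{proof}
For $(t,y,m)$ near $(t_0,F(t_0),0)$ we have
\[
b(t,y-Z(t)m)=b(t,y)-\widetilde L(t,y,m)m,\qquad\widetilde L(t,y,m)=\int_0^1D_yb\big(t,y-sZ(t)m\big)Z(t)\,ds .
\]
The map $\widetilde L$ is $C^1$, and $\widetilde L(t_0,F(t_0),0)=L$. Consider the equation
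\[
\widetilde L(t,y,R\eta)\,R=L
\]
for a $J\times J$ matrix $R$, with parameters $(t,y,\eta)$. At $(t_0,F(t_0),0)$ it is solved by $R=I$, and its derivative in $R$ there is the surjective map $\dot R\mapsto L\dot R$. The implicit function theorem gives a $C^1$ solution $R(t,y,\eta)$ with $R(t_0,F(t_0),0)=I$. Define
\[
m(t)=R\big(t,F(t),\mu(t)\big)\mu(t),\qquad y(t)=F(t)-Z(t)m(t).
\]
Then $y\in W^{1,2}$, $m(t_0)=0$ and $b(t,y(t))=\beta-L\mu=0$.

Near $t_0$ we have $\|R-I\|\le\kappa/2$, and so $m_j\ge\kappa|\mu|/2$ for every $j$. Consequently
\[
|m_j'|\le C|\mu'|+C|\mu|\big(1+|F'|+|\mu'|\big)\le C\big(1+|F'|+E\big)\sqrt{m_j},
\]
and $\sqrt{m_j}\in W^{1,2}$ by \eqref{eq:sqrt}. By \eqref{eq:superpose}, the path $\sigma(t,y(t))+\sum_jm_j(t)\delta_{z_j}$ has finite energy. Its moments are $y+Zm=F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}: sufficiency]
Assume (i)--(iii). By Lemma~\ref{lem:glue}, it suffices to find a local solution at each $t_0$.

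\emph{Case 1: an interior time $t_0\in(0,1)$.} Write $F(t_0)=Z(t_0)c$ as in \eqref{eq:atoms}. The weights
\[
m=c+Z^{\mathsf T}(ZZ^{\mathsf T})^{-1}(F-Zc)
\]
are of class $W^{1,2}$ and bounded away from zero near $t_0$, and $Zm=F$. Thus $\sum_jm_j(t)\delta_{z_j}$ is a local solution.

\emph{Case 2: an interior time $t_0\in\{0,1\}$.} By time reversal we take $t_0=0$. We first build a sheet through $\rho_0$. Consider the linear map
\[
(Y,h)\longmapsto\int_\Omega\big(D_xH(0,\cdot)Y+H(0,\cdot)h\big)\,d\rho_0,
\]
where $h\in C(\Omega)$ and $Y$ is a smooth vector field with compact support in $\Int\Omega$. A vector $\xi$ annihilates its range exactly when $\xi\cdot H(0,\cdot)$ vanishes on $\supp\rho_0$ and has zero gradient on $\supp\rho_0\cap\Int\Omega$. The range is therefore $V_0$.

Choose pairs $(Y_l,h_l)$ whose images form a basis of $V_0$. For small $q\in\R^{\dim V_0}$, let $X_q$ be the time-one flow of $\sum q_lY_l$, which preserves $\Omega$, and set
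\[
\rho^q=(X_q)_\#\Big(\big(1+\textstyle\sum_lq_lh_l\big)\rho_0\Big),\qquad\Phi(t,q)=\int_\Omega H(t,\cdot)\,d\rho^q .
\]
The map $\Phi$ is $C^2$, $\Phi(0,0)=F(0)$, and $D_q\Phi(0,0)$ is an isomorphism onto $V_0$. Near $(0,F(0))$, the condition $y-\Phi(t,q)\in V_0^\perp$ therefore determines a $C^2$ function $q(t,y)$ with $q(0,F(0))=0$. The formulas
\[
b(t,y)=y-\Phi(t,q(t,y))\in V_0^\perp,\qquad\sigma(t,y)=\rho^{q(t,y)}
\]
define a sheet with $\sigma(0,F(0))=\rho_0$. Its derivative $B$ is the orthogonal projection $P$ onto $V_0^\perp$. If $V_0=\R^d$, then $\sigma(t,F(t))$ is already a local solution, so assume otherwise.

Write $q(t)=q(t,F(t))$ and $\beta(t)=b(t,F(t))$. Both are of class $W^{1,2}$ and vanish at $0$, and
\[
\beta'=P\big(F'-\partial_t\Phi(t,q)-D_q\Phi(t,q)q'\big).
\]
Since $\partial_t\Phi(0,0)=\int\partial_tH(0,\cdot)\,d\rho_0$ and $PD_q\Phi(0,0)=0$, we get
\[
|\beta'|\le\dist(F',A_0)+C_1(t+|q|)(1+|q'|)
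\]
for some constant $C_1$. Let $E_0$ be the function given by (iii) and Lemma~\ref{lem:dini}. Put $E=E_0+\sqrt{C_1}(1+|q'|)$ and $U=\int_0^tE$. Near $0$ we then have
\[
|\beta'|\le EU,\qquad|\beta|\le U^2/2 .
\]

Now write $F(0)=Z(0)c$ as in \eqref{eq:atoms}. The map $L=PZ(0)$ is onto $V_0^\perp$, so it has a linear right inverse $L^+$. Since $F(0)\in V_0$, the strictly positive vector $c$ lies in the kernel of $L$. Define
\[
\mu=\lambda U^2c+L^+\beta,\qquad\lambda=\|L^+\|/\min_jc_j .
\]
Then $L\mu=\beta$, $\frac12\lambda c_jU^2\le\mu_j\le CU^2$, and $|\mu'|\le CEU\le CE|\mu|^{1/2}$. Thus \eqref{eq:mu} holds, and Lemma~\ref{lem:lift} gives a local solution starting at $\rho_0$.

\emph{Case 3: a regular contact time.} By Definition~\ref{def:regular}(b), a path through $\sigma(t_0,F(t_0))$ has the correct value if $t_0$ is an endpoint. If $\beta$ vanishes near $t_0$, we use the path $\sigma(t,F(t))$.

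Otherwise the limit points of $\beta/|\beta|$ form a nonempty compact set $\Lambda\subset\Int(BK_{t_0})$. Each point of $\Lambda$ is interior to a simplex with vertices in $BK_{t_0}$, and each vertex is a finite nonnegative combination of vectors $BH(t_0,z)$. By compactness there are $z_1,\dots,z_J\in\Omega$ such that the cone $\mathcal C$ generated by the vectors $BH(t_0,z_j)$ contains $\Lambda$ in its interior. In particular $L=BZ(t_0)$ is onto.

The cone $\mathcal C\subset[0,\infty)^p$ is pointed, so it can be triangulated by simplicial cones spanned by its generators. Taking coordinates in each simplicial cone gives a continuous, piecewise linear map $S:\mathcal C\to[0,\infty)^J$ with $LS=\mathrm{id}$ and $S(0)=0$. This map is Lipschitz. Let $\mathbf 1=(1,\dots,1)\in\R^J$. For a small fixed $\varepsilon>0$ and all $t$ near $t_0$, we have $\beta-\varepsilon|\beta|L\mathbf 1\in\mathcal C$. Define
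\[
\mu=\varepsilon|\beta|\mathbf 1+S\big(\beta-\varepsilon|\beta|L\mathbf 1\big).
\]
Then $L\mu=\beta$ and $\varepsilon|\beta|\le\mu_j\le C|\beta|$. Moreover,
\[
|\mu'|\le C|\beta'|\le C|\mu|^{1/2}\sum_l\big|(\sqrt{\beta_l})'\big| ,
\]
and the sum belongs to $L^2$ by (ii). Thus \eqref{eq:mu} holds, and Lemma~\ref{lem:lift} completes the proof.
\end{proof}

\section{Regular contact with the boundary of the moment cone}

We now give two ways of obtaining the supporting sheets required by Theorem~\ref{thm:main}.

\subsection{Existence of supporting sheets.}

\begin{theorem}[Regular contact is generic]\label{thm:generic}
Let $\Omega=M$ be a compact real analytic submanifold, and let $H$ be real analytic. Suppose that the components of $H(t,\cdot)$ are linearly independent for some $t$. Then there is a subanalytic set $\mathcal N\subset[0,1]\times\R^d$ of dimension at most $d-1$ with the following property. If $t_0\in[0,1]$, $y_0\in K_{t_0}\setminus\Int K_{t_0}$ and $(t_0,y_0)\notin\mathcal N$, then $\Int K_{t_0}\ne\emptyset$ and there is a supporting sheet of codimension one at $(t_0,y_0)$.

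In particular, Theorem~\ref{thm:main} applies to all compatible data for which $0$ and $1$ are interior times and the graph of $F$ avoids $\mathcal N$.
\end{theorem}

\begin{proof}
We work in the o-minimal structure of globally subanalytic sets and use three standard facts~\cite{vdDM96}. Definable families of nonempty sets have definable selections. The domain of a definable map splits into finitely many definable $C^2$ submanifolds, called cells, on which the map is $C^2$. A definable $C^1$ real function on a cell has finitely many critical values.

The Gram determinant of the components of $H(t,\cdot)$ in $L^2(M)$ is analytic in $t$ and not identically zero. Hence $\Int K_t\ne\emptyset$ for all but finitely many $t\in[0,1]$. By Carath\'eodory's theorem, the set
\[
\mathcal B=\{(t,y)\mid t\in[0,1],\ y\in K_t\setminus\Int K_t\}
\]
is definable, and there are definable functions $r_i\ge0$ and $x_i\in M$ on it with $y=\sum_{i=1}^dr_i^2H(t,x_i)$. The time slices of $\mathcal B$ have dimension at most $d-1$, so $\dim\mathcal B\le d$.

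Split $\mathcal B$ into cells on which all $r_i$ and $x_i$ are $C^2$. Call $t$ exceptional if $\Int K_t=\emptyset$, or if it is a critical value of the time coordinate on a cell of dimension $d$. There are finitely many exceptional times. Let $\mathcal N$ be the union of the slices of $\mathcal B$ at these times and of the cells of dimension less than $d$.

Near a point $(t_0,y_0)\in\mathcal B\setminus\mathcal N$, its cell is the zero set of a $C^2$ function $b$ with $\nabla_yb\ne0$. Together with $\sigma=\sum r_i^2\delta_{x_i}$, this is a sheet. Since $K_{t_0}$ spans $\R^d$, we can choose $z\in M$ and the sign of $b$ so that $\nabla_yb(t,y)\cdot H(t,z)\ge c>0$ near $(t_0,y_0)$.

At a nearby point $(t,y)$ of $\{b=0\}$, take $\xi\ne0$ that is nonnegative on $K_t$ and satisfies $\xi\cdot y=0$. On the hypersurface $\{b(t,\cdot)=0\}\subset K_t$, the functional $\xi$ is minimal at $y$. It is therefore a nonzero multiple of $\nabla_yb(t,y)$, and so $\xi\cdot H(t,z)>0$.

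Now suppose that $(t,y')$ is close to $(t_0,y_0)$, with $y'\in K_t$ and $b(t,y')<0$. Then $b(t,y)=0$ at $y=y'+sH(t,z)$ for some $s>0$. The corresponding $\xi$ gives $0=\xi\cdot y'+s\,\xi\cdot H(t,z)>0$, a contradiction. Hence the sheet is supporting on a smaller neighborhood.
\end{proof}

\begin{proposition}[Nondegenerate contact]\label{prop:nondeg}
Let $H\in C^3$ and $\xi_0\ne0$. Suppose that $u_0=\xi_0\cdot H(t_0,\cdot)$ is nonnegative on $\Omega$ and has exactly $k\ge0$ zeros $\bar x_1,\dots,\bar x_k$ there, all interior and with positive definite Hessians. Suppose that the vectors $H(t_0,\bar x_i)$ are linearly independent, and let $y_0=\sum\bar a_iH(t_0,\bar x_i)$ with all $\bar a_i>0$. Let $V$ be the span of these vectors and of the ranges of $D_xH(t_0,\bar x_i)$. If
\[
\dim V=\min\{k(n+1),\,d-1\},
\]
which is its largest possible value, then there is a supporting sheet of codimension $d-\dim V$ at $(t_0,y_0)$. Moreover, $y_0$ has only one representing measure.
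\end{proposition}

\begin{proof}
Note that $\xi_0\perp V$. A measure representing $y_0$ integrates $u_0$ to zero. It is therefore carried by the $\bar x_i$, and linear independence gives uniqueness.

Choose a compact neighborhood $\Omega'$ of $\Omega$ on which $u_0>0$ away from the $\bar x_i$, and use coordinates near each $\bar x_i$. We will use the following observation. If $(t,\xi)$ is close to $(t_0,\xi_0)$, and $\xi\cdot H(t,\cdot)$ vanishes together with its gradient at points $x_i$ close to $\bar x_i$, then $\xi\cdot H(t,\cdot)\ge0$ on $\Omega'$. Indeed, this function is convex on fixed coordinate balls around the $\bar x_i$ and positive outside them.

Suppose first that $\dim V=k(n+1)$. Write $q=(a_i,x_i)_{i\le k}$ and $\Phi(t,q)=\sum a_iH(t,x_i)$. At the base point, $D_q\Phi$ is an isomorphism onto $V$. Hence the condition $y-\Phi(t,q)\in V^\perp$ determines a $C^3$ function $q(t,y)$. Choose a basis $\xi_1,\dots,\xi_p$ of $V^\perp$ consisting of vectors close to $\xi_0$. Let $\xi_l(t,y)$ be the projection of $\xi_l$ onto the orthogonal complement of the range of $D_q\Phi(t,q(t,y))$, and set
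\[
b_l(t,y)=\xi_l(t,y)\cdot y=\xi_l(t,y)\cdot\big(y-\Phi(t,q(t,y))\big).
\]
These functions are $C^2$, and $\nabla_yb_l(t_0,y_0)=\xi_l$. Near the base point, $b=0$ forces $y=\Phi$, because $y-\Phi\in V^\perp$. Thus $\sigma=\sum a_i\delta_{x_i}$ gives a sheet. It is supporting by the observation, applied to each $\xi_l(t,y)$.

Suppose next that $\dim V=d-1$. Consider the following square system for $(\xi,a_i,x_i,m)$, with parameters $(t,y)$:
\begin{equation}\label{eq:kkt}
\begin{gathered}
\xi\cdot H(t,x_i)=0,\qquad D_xH(t,x_i)^{\mathsf T}\xi=0,\qquad\xi\cdot\xi_0=|\xi_0|^2,\\
\sum_ia_iH(t,x_i)+m\xi_0=y .
\end{gathered}
\end{equation}
Write $H_i=H(t_0,\bar x_i)$ and $D_i=D_xH(t_0,\bar x_i)$, and let $G_i$ be the Hessian of $u_0$ at $\bar x_i$. The kernel of the linearization at $(\xi_0,\bar a_i,\bar x_i,0)$ is given by
\[
\dot\xi\cdot H_i=0,\qquad D_i^{\mathsf T}\dot\xi=-G_i\dot x_i,\qquad\dot\xi\cdot\xi_0=0,\qquad\sum_i(\dot a_iH_i+\bar a_iD_i\dot x_i)+\dot m\xi_0=0 .
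\]
Pairing the last equation with $\xi_0$ gives $\dot m=0$. Pairing it with $\dot\xi$ gives $\sum\bar a_i\,\dot x_i\cdot G_i\dot x_i=0$, so every $\dot x_i$ vanishes. Then $\dot\xi$ is orthogonal to $V+\R\xi_0=\R^d$, and $\dot a_i=0$ by linear independence.

Thus \eqref{eq:kkt} has a $C^2$ solution near $(t_0,y_0)$. Set $b=m$ and $\sigma=\sum a_i\delta_{x_i}$. Differentiating the last equation of \eqref{eq:kkt} in $y$ and pairing with $\xi_0$ gives $\nabla_yb(t_0,y_0)=\xi_0/|\xi_0|^2$, so this is a sheet. Finally $|\xi_0|^2b=\xi\cdot y$, so the observation shows that it is supporting.
\end{proof}

\subsection{Examples.}

In the first two examples the data are assumed to be compatible.

\begin{example}[Total mass and scalar constraints]
Let $d=1$, and let $H>0$ be of class $C^2$. Every zero of $F$ is a regular contact time, with $b(t,y)=y$ and $\sigma=0$. All other times are interior, and $V_i=\R$ if $F(i)>0$. Hence a minimal energy path exists if and only if $\sqrt F\in W^{1,2}$. For such $H$, the sufficient condition $\int(F')^2/F<\infty$ of~\cite[Section 4.2]{BCNN} is therefore also necessary, and convexity of $\Omega$ is not needed.
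\end{example}

\begin{example}[Mass and first moment on a sphere]
Let $\Omega=M=S^n$, $H=(1,x)$ and $F=(m,z)$ with $m>0$. The moment cone is $\{|z|\le m\}$. Every contact is regular, with $b=m-|z|$ and the unique representing measure $\sigma=m\delta_{z/|z|}$. An affine function that vanishes to first order at $x_1\in S^n$ is a multiple of $1-x_1\cdot x$, which has no other zero. If $F(i)$ is interior, then $\supp\rho_i$ has at least two points, and so $V_i=\R^{n+2}$. Thus a minimal energy path exists if and only if $m$, $z$ and $\sqrt{m-|z|}$ belong to $W^{1,2}$.
\end{example}

\begin{example}[One non-regular time can destroy existence]\label{ex:junction}
Let $\Omega=[-2,2]$, $H=(1,x,(x^2-1)^2)$ and
\[
F(t)=\big(1,\ s,\ (s^2-1)_+^2\big),\qquad s=t+\tfrac12 .
\]
The span of the components of $H$ contains $(x^2-1)^2$ and $(x-s)^2\big((x+s)^2+2s^2-2\big)$. Using the first function for $s\le1$ and the second for $s>1$, we see that the only measure representing $F(t)$ is
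\[
\rho_t=\tfrac{1+s}{2}\delta_1+\tfrac{1-s}{2}\delta_{-1}\quad(s\le1),\qquad\rho_t=\delta_s\quad(s>1).
\]
By Proposition~\ref{prop:nondeg}, every $t\ne\frac12$ is a regular contact time. Condition (ii) holds at these times, since the path has finite energy near them. Moreover $F\in C^{1,1}$. By Glaeser's inequality, $\sqrt{b(t,F(t))}$ is therefore Lipschitz near $t=\frac12$ for \emph{every} $C^2$ function $b$ that is nonnegative on the moment cone.

Nevertheless the energy is infinite. For a finite energy path and a smooth function $\chi$, equations \eqref{eq:ce} and \eqref{eq:sqrt} give $(\int\chi^2d\rho_t)^{1/2}\in W^{1,2}$. If $\chi$ is a cutoff around $-1$, this function is $(\frac14-\frac t2)_+^{1/2}$, which is not in $W^{1,2}$.

The same obstruction occurs on the circle, after the substitution $x=2\cos\vartheta$. So the set $\mathcal N$ in Theorem~\ref{thm:generic} cannot be taken to be empty.
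\end{example}

\section{Unbalanced optimal transport with a moving barrier}

Let $d=1$ and $F=0$, and let $H\ge0$ be merely continuous. The constraint confines the mass to the compact set $\mathcal Z=\{(t,x)\in[0,1]\times\Omega\mid H(t,x)=0\}$, which can be arbitrary. In~\cite[Example 4.2]{BCNN}, existence is obtained when the barrier carries no mass of $\rho_0$ or $\rho_1$ at almost every time. We now allow it to sweep across both measures.

For $\tau\in\{2^{-k}\mid k\ge1\}$, let $\Gamma_\tau$ be the set of curves $\gamma\in W^{1,2}([0,\tau];\R^N)$ with graph in $\mathcal Z$ and $\int_0^\tau|\dot\gamma|^2\le1/\tau$. The \define{survival time} $\tau_0(x)$ is the largest such $\tau$ for which a curve in $\Gamma_\tau$ starts at $x$, and is $0$ if there is none. The sets $\Gamma_\tau$ are compact in the uniform topology, and restriction maps $\Gamma_\tau$ into $\Gamma_{\tau/2}$. Hence each set $\{\tau_0\ge\tau\}$ is compact, and $\tau_0$ is Borel. Define $\tau_1$ in the same way after reversing time, and put
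\[
T=\int_\Omega\frac{d\rho_0}{\tau_0}+\int_\Omega\frac{d\rho_1}{\tau_1}\in[0,\infty].
\]

\begin{theorem}[Moving barriers]\label{thm:barrier}
A minimal energy path exists if and only if $T<\infty$. Moreover,
\[
\frac{T-2\rho_0(\Omega)-2\rho_1(\Omega)}{8(4+\delta^{-2})}\le\WFR^{H,0}(\rho_0,\rho_1)^2\le\frac{1+4\delta^2}{2}\,T .
\]
\end{theorem}

The lower bound uses the superposition principle of Bredies, Carioni and Fanzon. We state it for our paths, viewed in a ball of $\R^N$ that contains $\Omega$ in its interior.

\begin{theorem}[{\cite[Theorem 1.1]{BCF22}}]\label{thm:BCF}
For every finite energy path on $[0,1]$, there is a finite measure $\pi$ on weakly continuous curves $t\mapsto h(t)\delta_{\gamma(t)}$, $h\ge0$, such that $\rho_t=\int h(t)\delta_{\gamma(t)}\,d\pi$ for all $t$. It is concentrated on solutions of $\dot h=g(t,\gamma)h$ on $(0,1)$ and $\dot\gamma=v(t,\gamma)$ on $\{h>0\}$.
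\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
By Lemma~\ref{lem:min}, it suffices to prove the two bounds.

Suppose that $T<\infty$. As in~\cite{KMV16,BCNN}, we pass through the zero measure, but now each particle moves and dies at its own rate. The continuous map $\gamma\mapsto\gamma(0)$ on the compact metric space $\Gamma_\tau$ has a Borel right inverse on its image. Thus, for $\rho_0$-a.e.\ $x$, we can choose measurably a curve $\gamma_x\in\Gamma_{\tau_0(x)}$ starting at $x$. Extend it by a constant, and put $r(t,x)=(1-t/\tau_0(x))_+$. By \eqref{eq:superpose}, the path $\int r^2\delta_{\gamma_x(t)}\,d\rho_0(x)$ has energy at most $\frac12(1+4\delta^2)\int\tau_0^{-1}d\rho_0$. It starts at $\rho_0$, is carried by $\mathcal Z$, and vanishes at $t=\frac12$. The reversed construction on $[\frac12,1]$ completes the upper bound.

Conversely, take an admissible path of finite energy $\En$, and let $\pi$ be given by Theorem~\ref{thm:BCF}. Since $\rho_t$ is carried by $\mathcal Z$, continuity shows that $\pi$-a.e.\ curve has $(t,\gamma(t))\in\mathcal Z$ whenever $h(t)>0$. For a curve with $h(0)>0$, put
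\[
r=\sqrt{h/h(0)},\qquad c=\int_0^1r^2\big(|v|^2+\delta^2g^2\big)(t,\gamma(t))\,dt .
\]
Then $\int c\,h(0)\,d\pi\le2\En$. When $c<\infty$, \eqref{eq:sqrt} gives $\int\dot r^2\le c/(4\delta^2)$.

Let $\lambda=4+\delta^{-2}$, and let $\tau\le\frac12$ be the largest power of $2$ with $\lambda c\tau\le1$. On $[0,\tau]$ we have $|r-1|^2\le\tau c/(4\delta^2)\le\frac14$. Thus $r\ge\frac12$ there, and $\int_0^\tau|\dot\gamma|^2\le4c\le1/\tau$. It follows that $\gamma|_{[0,\tau]}\in\Gamma_\tau$, and so
\[
\frac1{\tau_0(\gamma(0))}\le\frac1\tau\le2+2\lambda c .
\]
Integrating against $h(0)\,d\pi$ gives $\int\tau_0^{-1}d\rho_0\le2\rho_0(\Omega)+4\lambda\En$. Adding the same estimate at $t=1$ proves the lower bound.
\end{proof}

\end{document}
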